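\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hn}[2]{\|#1\|_{H^{#2}}}
\newcommand{\lt}[1]{\|#1\|_{L^2}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{Separable Multi-Operator Learning of the Euler Equations:\\ Lower Bounds and Sharp Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

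\begin{abstract}
\noindent Multi-operator networks such as MNO, MONet and MIONet process the task parameter and the input function separately, and then sum products of the results. For generic Lipschitz maps their error decays only logarithmically in the network size. We show that this rate also occurs for a classical equation with random smooth data. Consider the two-dimensional Euler equations, where the forcing and the initial vorticity are independent Gaussian fields with covariance $(1-\Delta)^{-\sigma}$, $\sigma\ge10$, conditioned on a Sobolev ball. For steady or impulsive forcing, every separable model with $r$ terms has root mean square error at least a negative power of $\log r$, whatever its subnetworks are. For impulsive forcing we determine the scaling law up to constants: the optimal error of an MNO with $N_\#$ parameters is of order $(\log N_\#)^{-(\sigma^2-1)}$. A DeepONet with concatenated inputs attains error $O(N_\#^{-1/2})$ on the same problems. The lower bound also shows that kernel regression, with any kernel, needs exponentially many samples to learn these operators, whereas least squares over deep networks needs polynomially many.
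\end{abstract}

\section{Introduction}

Multi-operator learning seeks a single model for a family of operators $\{G[\alpha]:U\to V\}_{\alpha\in W}$. Typically $\alpha$ is a coefficient or forcing in a partial differential equation, and $G[\alpha]$ sends an initial condition $u$ to the solution. Weihs, Sun, Zhang and Schaeffer \cite{WSZS} introduced for this purpose the architecture
\begin{equation}\label{eq:mno}
\mathrm{MNO}[\alpha][u](x)=\sum_{p=1}^{P}l_p(\alpha)\sum_{k=1}^{H^{(p)}}b_{pk}(u)\,\tau_{pk}(x),
\end{equation}
where $l_p$, $b_{pk}$ and $\tau_{pk}$ are neural networks. They proved universality and a first scaling law, asked which designs scale optimally, and left lower bounds open. Weihs and Schaeffer \cite{WS} later bounded the worst-case error over a Lipschitz class above and below by different negative powers of $\log N_\#$, where $N_\#$ is the number of parameters. They obtained essentially the same bounds for a DeepONet that receives $\alpha$ and $u$ together, and observed that the theory does not separate the two designs.

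Such results describe the hardest member of a very large class. For specific equations the known rates are usually algebraic, so one may suspect that logarithmic laws have no bearing on the operators met in practice. This leads to three questions.
\begin{enumerate}[label=\textbf{Q.\arabic*}]
\item Does a logarithmic scaling law hold for a classical equation, with Gaussian inputs and the mean square error?
\item If so, what is its exponent?
\item Is the obstruction a property of the operator, or of the way in which the architecture combines $\alpha$ and $u$?
\end{enumerate}
We answer these questions for the incompressible Euler equations on the two-dimensional torus. All the solutions involved are classical, and the time horizon is any fixed $T>0$.

\subsection{Key Contributions}

Let the forcing $\alpha$ and the initial vorticity $u$ be Gaussian fields with spectrum $|k|^{-2\sigma}$. Our results, summarized in Table~\ref{tab:main}, are the following.
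\begin{enumerate}
\item We prove a \textbf{logarithmic lower bound for all separable models} (Theorem~\ref{thm:lower}). It depends only on the number of products, so no choice of depth, activation, encoder or training can remove it.
\item For impulsive forcing we construct a ReLU MNO that matches the lower bound. This gives the \textbf{exact scaling law} $(\log N_\#)^{-(\sigma^2-1)}$ (Theorem~\ref{thm:upper}).
\item We obtain an \textbf{exponential separation between MNO and the concatenated DeepONet} (Theorem~\ref{thm:concat}). It extends to the Navier--Stokes equations at all accuracies above the viscosity (Corollary~\ref{cor:ns}).
\item We obtain an \textbf{exponential separation in sample complexity between kernel regression and deep networks} (Corollary~\ref{cor:kernel}).
\end{enumerate}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
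Method & Impulsive forcing & Steady forcing\\
\midrule
Best MNO, $N_\#$ parameters & $\asymp(\log N_\#)^{-(\sigma^2-1)}$ & $\gtrsim(\log N_\#)^{-(\sigma-1)(\sigma+3/2)}$\\
Concatenated DeepONet & $\lesssim N_\#^{-1/2}$ & $\lesssim N_\#^{-1/2}$\\
Kernel regression, $n$ samples & $\gtrsim(\log n)^{-(\sigma^2-1)}$ & $\gtrsim(\log n)^{-(\sigma-1)(\sigma+3/2)}$\\
Least squares over deep networks & $\lesssim n^{-1/9}$ & $\lesssim n^{-1/9}$\\
\bottomrule
\end{tabular}
\caption{Root mean square errors for the Euler equations. The algebraic exponents are not optimized.}
\label{tab:main}
\end{table}

The mechanism is transport. A Fourier mode $e^{ik\cdot x}$ of the initial vorticity reappears at time $T$ as $e^{ik\cdot A(x)}$, where $A$ is the inverse flow map. Through the pressure, $A(x)$ depends bilinearly on many modes of $\alpha$ and $u$. For impulsive forcing, about $N^2$ singular values of this bilinear form exceed $N^{-2\sigma-2}$. When $|k|\approx\lambda=N^{2\sigma+2}$, the function $(\alpha,u)\mapsto e^{ik\cdot A(x)}$ therefore behaves like a Fourier transform in $N^2$ variables, and approximating it takes $e^{cN^2}$ products. The modes of that frequency have total amplitude $\lambda^{1-\sigma}=(N^2)^{-(\sigma^2-1)}$.

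\subsection{Related works}

\paragraph{Multi-Operator Learning}
The separable form \eqref{eq:mno} extends DeepONet \cite{deeponet} and is closely related to MIONet \cite{mionet}. The closest results to ours are the class-wide bounds of \cite{WSZS,WS}, with statistical counterparts in \cite{WSgen}. Kernel methods were shown in \cite{batlle} to compete with neural operators on common benchmarks. Our results identify an asymptotic regime in which they cannot.

\paragraph{Lower Bounds}
The curse of parametric complexity \cite{LS}, extended to MNO in \cite{WS}, is proved by constructing a hard operator within a regularity class. For advection and Burgers equations, \cite{LMHM} proves algebraic lower bounds for DeepONet from the slow decay of the spectrum of the outputs. Our bound concerns the rank between the two input functions, and the required size is exponential. Comparing linear methods with networks through widths goes back to Barron \cite{barron}. Our use of a small operator norm to force a large rank is the familiar spectral argument for the inner product function in communication complexity \cite{CG}.

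\paragraph{Rates for Specific Equations}
Holomorphic maps preserve algebraic decay of Kolmogorov widths \cite{CD,LZ}, which yields algebraic separation ranks for many elliptic and parabolic families. Emulating a numerical scheme gives algebraic network sizes for incompressible flow \cite{KLM} and for semilinear equations \cite{schaeffer}. Theorem~\ref{thm:concat} follows the method of \cite{KLM} and is included for the comparison.

\paragraph{Dependence of Euler Flows on the Data}
The Lagrangian flow depends smoothly on the data \cite{EM}, while the Eulerian solution map is not uniformly continuous in the Sobolev norm of the data \cite{HM,inci}. The latter results transport a high-frequency perturbation by slightly different flows, an idea that we also use. Our weighted spaces are of the two-microlocal type introduced by Bony \cite{bony}. The main new ingredients are two-sided singular value estimates for the second variation of a particle trajectory, and their conversion into matching bounds on the rank.

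\medskip
Section~\ref{sec:back} recalls the architectures and the facts that we need about the Euler equations. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsection{Separable architectures}

As in \cite{WS}, subnetworks receive finitely many linear measurements of their input function, and $N_\#$ counts their nonzero weights and biases. Our constructions use Fourier coefficients as measurements and ReLU activations. A \emph{concatenated DeepONet} has the form $\sum_kb_k(\alpha,u)\tau_k(x)$.

\begin{definition}[Separation rank]
A map $\Psi$ has separation rank at most $r$ if there are measurable functions $l_p,b_p$ such that
\begin{equation}\label{eq:rank}
\Psi[\alpha][u](x)=\sum_{p=1}^r l_p(\alpha,x)\,b_p(u,x).
\end{equation}
\end{definition}

The network \eqref{eq:mno} has rank at most $\min(P,N_\#)$. The ranks of MONet \cite{WSZS} and MIONet are likewise at most their numbers of parameters. The definition also covers a shared branch network with $r$ outputs combined with an arbitrary trunk for each task, and any fixed model that is adapted to a task through $r$ linear parameters.

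\subsection{The Euler equations}

Let $\T=(\mathbb R/2\pi\mathbb Z)^2$ carry normalized measure, and let $K=\nabla^\perp\Delta^{-1}$ be the Biot--Savart operator, with $K1=0$. For $\theta\in\{0,1\}$ consider
\begin{equation}\label{eq:euler}
\partial_t\omega+v\cdot\nabla\omega=\theta\alpha,\qquad v=K\omega,\qquad \omega(0)=u+(1-\theta)\alpha,
\end{equation}
and set $G_\theta[\alpha][u]=\omega(T)$. The case $\theta=1$ is \emph{steady forcing}. The case $\theta=0$ is \emph{impulsive forcing} at time zero; equivalently, $\alpha$ is a base flow and $u$ is a perturbation of it. We write $X_t$ for the flow of $v$, $A_t=X_t^{-1}$, and
\[
D_t=\partial_t+v\cdot\nabla,\qquad \cL f=D_tf+Kf\cdot\nabla\omega .
\]
The following classical facts hold uniformly for mean-zero data in a bounded subset of $H^8$. See \cite{MB} for the energy estimates behind the first two.
\begin{enumerate}[label=\textbf{E.\arabic*}]
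\item\label{E1} There is a unique solution, and $\sup_{t\le T}\hn{\omega}{8}\le C(\hn{\alpha}{8}+\hn{u}{8})$. In particular, $v$, $X_t$ and $A_t$ are bounded in $C^7$. If $\theta=0$, then $\hn{\omega(T)}{p}\le C_p\hn{\omega(0)}{p}$ for every integer $p\ge8$.
\item\label{E2} For integers $-1\le p\le3$,
\[
\sup_t\hn{f}{p}\le C\big(\hn{f(0)}{p}+\sup_t\hn{\cL f}{p}\big).
\]
The solution is Lipschitz in $(\alpha,u)$ for these norms. Along line segments of data it is three times differentiable with values in $C([0,T];H^4)$, and its derivatives solve the differentiated equations.
\item\label{E3} If $\theta=0$, the map $\omega(0)\mapsto X_T-\mathrm{id}$ is $C^\infty$ from mean-zero $H^2$ to $H^3$. This is the theorem of Ebin and Marsden \cite{EM}, combined with global existence in two dimensions.
\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{Notation, Assumptions and Setting}

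We write $P_N$ for the projection onto frequencies $|k|\le N$, and $\langle f,g\rangle=\int fg$ for the bilinear pairing. A star denotes the transpose for this pairing. Fix $T,R>0$. Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on $T$, $R$ and the measure $\mu$ below.

\begin{enumerate}[label=\textbf{S.\arabic*}]
\item\label{S1} $W=U$ is the closed ball of radius $R$ in the real mean-zero functions of $H^8(\T)$.
\end{enumerate}
\begin{enumerate}[label=\textbf{M.\arabic*}]
\item\label{M1} $\mu$ is a centered, translation invariant Gaussian measure on mean-zero functions, with $\E|\hat u(k)|^2\asymp|k|^{-2\sigma}$ for $k\neq0$ and some real $\sigma\ge10$.
\end{enumerate}
These assumptions are in force throughout. They include the covariances $c\,(\tau^2-\Delta)^{-\sigma}$. The measure $\mu$ has full support in mean-zero $H^8$, so $\mu(U)>0$. For a target $G$ and an approximation $\Psi$, define
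\[
\cE(\Psi)^2=\int_W\int_U\lt{G[\alpha][u]-\Psi[\alpha][u]}^2\,d\mu(u)\,d\mu(\alpha).
\]
Up to a constant factor, this is the mean square error for inputs conditioned on the ball. Let $e_r(G)$ be the infimum of $\cE(\Psi)$ over all $\Psi$ of separation rank at most $r$. Finally, set
\[
\kappa_\theta=(\sigma-1)\Big(\sigma+1+\frac\theta2\Big).
\]

\subsection{Main results}

\subsubsection{Scaling Laws}

\begin{theorem}[Lower Bound for Separable Models]\label{thm:lower}
For $\theta\in\{0,1\}$ and all $r\ge2$,
\[
e_r(G_\theta)\ge c\,(\log r)^{-\kappa_\theta}.
\]
\end{theorem}

The bound passes to the uniform error used in \cite{WSZS}, and to Gaussian inputs that are not conditioned on a ball. For impulsive forcing it is attained by ordinary networks.

\begin{theorem}[Sharp Scaling Law]\label{thm:upper}
For all sufficiently large $N_\#$ there is a ReLU MNO with at most $N_\#$ parameters that approximates $G_0$ with error $\cE\le C(\log N_\#)^{-(\sigma^2-1)}$. Consequently,
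\[
e_r(G_0)\asymp(\log r)^{-(\sigma^2-1)},
\]
and the smallest MNO with error $\varepsilon$ has $\log N_\#\asymp\varepsilon^{-1/(\sigma^2-1)}$ as $\varepsilon\to0$.
\end{theorem}

\begin{remark}[Steady forcing]\label{rem:steady}
We do not determine the exponent for $\theta=1$, but the decay is logarithmic in that case too. Round the coefficients of $P_N\alpha$ toward zero on a grid of mesh $N^{-\sigma}$, obtaining $\bar\alpha$. The map $G_1[\bar\alpha][u]$ has rank at most $e^{CN^2\log N}$, and its error is $O(N^{1-\sigma})$ by \ref{E2}. Hence $e_r(G_1)\lesssim(\log r/\log\log r)^{-(\sigma-1)/2}$.
\end{remark}

\subsubsection{Separations}

\begin{theorem}[Algebraic Rate for Concatenated Inputs]\label{thm:concat}
For $\theta\in\{0,1\}$ and all sufficiently large $N_\#$, there is a concatenated ReLU DeepONet $\Psi$ with at most $N_\#$ parameters such that
\[
\sup_{\alpha\in W,\,u\in U}\lt{G_\theta[\alpha][u]-\Psi[\alpha][u]}\le CN_\#^{-1/2}.
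\]
\end{theorem}

\begin{corollary}[High Reynolds Numbers]\label{cor:ns}
Add $\nu\Delta\omega$ to the right-hand side of the evolution equation in \eqref{eq:euler}, and let $G_\theta^\nu$ be the resulting map. Let $0<\nu\le\varepsilon\le c$. Every separable model that approximates $G^\nu_\theta$ with error $\varepsilon$ has rank at least $\exp(c\,\varepsilon^{-1/\kappa_\theta})$. A concatenated DeepONet with $O(\varepsilon^{-2})$ parameters has error $O(\varepsilon)$. The constants do not depend on $\nu$.
\end{corollary}

Next, suppose that $\alpha$ is unknown and that $G_\theta[\alpha]$ must be learned from pairs $(u_i,G_\theta[\alpha][u_i])$, $1\le i\le n$.

\begin{corollary}[Kernel Methods versus Deep Networks]\label{cor:kernel}
Let $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Let $u_1,\dots,u_n\in U$ be chosen independently of $\alpha$. Consider an estimator
\[
\sum_{i=1}^nG_\theta[\alpha][u_i](x)\,b_i(u,x)\qquad\text{or}\qquad\sum_{i=1}^n\sum_{j=1}^q\ell_j\big(G_\theta[\alpha][u_i]\big)\,b_{ij}(u,x),
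\]
where the $\ell_j$ are scalar measurements and the functions $b_i,b_{ij}$ may depend on the training inputs but not on the outputs. Its error satisfies $\cE\ge c(\log nq)^{-\kappa_\theta}$, with $q=1$ in the first case.
\item Let the $u_i$ be drawn independently from $\mu$ conditioned on $U$. Least squares over a class of ReLU networks that does not depend on $\alpha$ has root mean square error $O(n^{-1/9})$, uniformly in $\alpha\in W$.
\end{enumerate}
\end{corollary}

Part (a) covers kernel ridge regression and interpolation with any fixed scalar kernel. It also covers any fixed operator-valued kernel when each output is observed at $q$ points. The kernel may be designed with full knowledge of the equation and of $\mu$, or be obtained by pretraining on other tasks.

\section{Proofs}\label{sec:proofs}

We first study a model oscillatory kernel. We then estimate the second variation of a particle trajectory, which supplies the phase of that kernel, and finally deduce the theorems.

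\subsection{Oscillatory Gaussian kernels}

\begin{lemma}\label{lem:gauss}
Let $Z,Z'$ be independent standard Gaussian vectors with law $\gamma$, and let $\mathsf M$ be a real square matrix with singular values $t_j$.
\begin{enumerate}[label=(\alph*)]
\item The integral operator on $L^2(\gamma)$ with kernel $e^{iZ\cdot\mathsf MZ'}$ has norm at most $\prod_j(1+t_j^2)^{-1/4}$.
\item Suppose that $\Lambda\ge1$ and $\sum_j\log(1+4t_j)\le\Lambda$. Then the kernel is within $Ce^{-\Lambda}$ in $L^2(\gamma\otimes\gamma)$ of a sum of at most $e^{C\Lambda}$ terms $a\,e^{ip\cdot Z}e^{ip'\cdot Z'}$, with $p,p'$ real and $|a|,|p|,|p'|\le e^{C\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
After rotations, the operator is a tensor product of one-dimensional operators $\mathcal T_t$ with kernels $e^{itzz'}$. The kernel of $\mathcal T_t$ times its adjoint is $e^{-t^2(z-z')^2/2}$. By Mehler's formula \cite[Section 4.3.1]{RW}, its eigenvalues are $(1-q)q^n$, $n\ge0$, where $\sqrt q=\tanh(\phi/2)$ and $\sinh\phi=2t$. Thus
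\[
\|\mathcal T_t\|^2=\frac2{1+\sqrt{1+4t^2}}\le(1+t^2)^{-1/2},\qquad
\|\mathcal T_t\|_{\rm trace}=\frac{\sqrt{1-q}}{1-\sqrt q}=e^{\phi/2}\le(1+4t)^{1/2}.
\]
This proves (a), and shows that in (b) the trace norm is at most $e^\Lambda$.

Keep the terms of the singular value decomposition whose singular value $s$ is at least $\tau=e^{-5\Lambda}$. There are at most $\tau^{-2}$ of them, since the kernel has $L^2$ norm one. The discarded part has squared $L^2$ norm at most $\tau e^{\Lambda}$. A retained left singular function equals $s^{-1}\E_{Z'}[e^{iZ\cdot\mathsf MZ'}g(Z')]$ with $\|g\|_{L^2(\gamma)}=1$. Replace this expectation by an average of $\lceil\tau^{-10}\rceil$ independent samples. The expected squared error is at most $\tau^8$, and $\E|\mathsf MZ'|^2\le e^{2\Lambda}$. By Markov's inequality, some sample has error at most $2\tau^4$ and all coefficients and frequencies at most $e^{C\Lambda}$. Treat the right singular functions in the same way and sum the errors.
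\end{proof}

\subsection{The second variation of a trajectory}

Fix $x\in\T$, a unit vector $e$, and $(t_0,t_1)\in\{(0,T),(T,0)\}$. Let $y$ solve $\dot y=v(t,y)$ with $y(t_0)=x$, lifted to $\mathbb R^2$. Define
\[
\Gamma(\alpha,u)=e\cdot(y(t_1)-x),\qquad Q(\beta,w)=D_\alpha D_u\Gamma(\alpha,u)[\beta,w].
\]
Thus $y(t_1)$ is $X_T(x)$ or $A_T(x)$. Unless stated otherwise, the estimates below are uniform in $x$, $e$ and $(\alpha,u)\in W\times U$.

\begin{lemma}[Cubic remainder]\label{lem:taylor}
Suppose that $(\alpha,u)$ and $(\alpha+\beta,u+w)$ belong to $W\times U$, and that $P_N\beta=P_Nw=0$ with $N\ge1$. Then
\[
\Gamma(\alpha+\beta,u+w)=q_1(\beta)+q_2(w)+Q(\beta,w)+O\big(N^{-7}(\hn\beta3+\hn w3)^3\big),
\]
where $q_1$ and $q_2$ are the unmixed parts of the second-order Taylor polynomial at $(\alpha,u)$.
\end{lemma}

\begin{proof}
Put $\epsilon=N^{-3}(\hn\beta3+\hn w3)$, and use primes for derivatives along the segment. By \ref{E2}, $\hn{\omega'}p\lesssim\epsilon N^p$ for $-1\le p\le3$. The higher derivatives have zero initial data and satisfy
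\[
\cL\omega''=-2v'\cdot\nabla\omega',\qquad \cL\omega'''=-3(v'\cdot\nabla\omega''+v''\cdot\nabla\omega').
\]
We obtain successively for $j=1,2,3$ that
\[
\hn{\omega^{(j)}}p\lesssim\epsilon^jN^{p+j-1}\quad(-1\le p\le4-j),\qquad
\|\nabla^iv^{(j)}\|_\infty\lesssim\epsilon^jN^{i+j-1}\quad(0\le i\le3-j).
\]
Indeed, the second bound follows from the first by Agmon's inequality $\|f\|_\infty^2\lesssim\lt f\hn f2$. The first follows from the bounds of lower order by \ref{E2} and the Leibniz rule, with the velocity factors estimated in $L^\infty$. For $p=-1$, write the sources in divergence form.

Differentiating $\dot y=v(t,y)$ and applying Gronwall's inequality now gives $|y'|\lesssim\epsilon$, $|y''|\lesssim\epsilon^2N$ and $|y'''|\lesssim\epsilon^3N^2$. Taylor's formula concludes the proof.
\end{proof}

Evaluation at a particle is a singular operation, so we need spaces that isolate one point. For $y\in\T$ put $\rho_j(z)=e^{i(z_j-y_j)}-1$, $j=1,2$. Let $E^p_m(y)$ be the space of distributions with finite norm
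\[
\|\varphi\|_{E^p_m(y)}^2=\sum_{|\gamma|\le m}\hn{\rho^\gamma\varphi}{p+|\gamma|}^2 .
\]
Such a distribution lies in $H^p$ globally and in $H^{p+m}$ away from $y$. We only use integers with $m\le5$, $p\ge-3$ and $p+m\le5$. Define also
\[
|f|_y=\sup\{|\langle f,\varphi\rangle|:\|\varphi\|_{E^{-2}_3(y)}\le1\},\qquad \tn f=\sup_{t\le T}|f(t)|_{y(t)} .
\]

\begin{lemma}[Weighted estimates]\label{lem:weights}
\begin{enumerate}[label=(\alph*)]
\item Multiplication by a $C^5$ function is bounded on $E^p_m(y)$. The operators $K,K^*$ raise $p$ by one, and $\nabla$ lowers it by one. Moreover, $\delta_y\in E^{-2}_5(y)$ and $\nabla\delta_y\in E^{-3}_3(y)$.
\item The propagator of $\cL^*\varphi=-D_t\varphi+K^*(\varphi\nabla\omega)$ from time $s$ to time $t$ is bounded from $E^p_m(y(s))$ to $E^p_m(y(t))$. Consequently, for $f\in C([0,T];H^4)$ with $\cL f\in C([0,T];H^2)$,
\begin{equation}\label{eq:duhamel}
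\tn f\lesssim|f(0)|_{y(0)}+\tn{\cL f}.
\end{equation}
\item We have $|f|_y\le\hn f2$. If $f$ vanishes on the ball of radius $d\le1$ about $y$, then
\begin{equation}\label{eq:away}
|f|_y\le Cd^{-4}\hn f{-1},\qquad |Kf\cdot\nabla\omega|_y\le C_d\hn f{-2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is immediate. Multiplication by $\rho_j$ takes a difference of Fourier coefficients. By the discrete Leibniz rule, $\rho^\gamma K\varphi$ is a sum over $\gamma'\le\gamma$ of Fourier multipliers of order $-1-|\gamma-\gamma'|$ applied to $\rho^{\gamma'}\varphi$. The same argument treats $K^*$ and $\nabla$. Finally, $\delta_y\in H^{-2}$, $\rho_j\delta_y=0$, and $\rho_j\nabla\delta_y$ is a multiple of $\delta_y$.

(b) A $C^7$ function that vanishes at $y$ can be written as $g_1\rho_1+g_2\rho_2$ with $g_j\in C^6$. Apply this to the weights transported by the flow from time $s$ to time $t$. It follows that pure transport is bounded between the stated spaces. The term $K^*(\varphi\nabla\omega)$ is a bounded perturbation by (a), so the Duhamel series converges. Pairing $f$ with solutions of $\cL^*\varphi=0$ gives \eqref{eq:duhamel}.

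(c) The first bound holds because $E_3^{-2}(y)\subset H^{-2}$. Let $\chi_d$ be a standard cutoff supported in the ball and equal to one on the ball of half the radius. Then $\langle f,\varphi\rangle=\langle f,(1-\chi_d)\varphi\rangle$, and
\[
(1-\chi_d)\varphi=\sum_jg_j\rho_j^3\varphi,\qquad g_j=\frac{(1-\chi_d)\bar\rho_j^{\,3}}{|\rho_1|^6+|\rho_2|^6},\qquad\|g_j\|_{C^1}\lesssim d^{-4}.
\]
Since $\rho_j^3\varphi\in H^1$, the first inequality in \eqref{eq:away} follows. For the second, argue in the same way with $K^*(\varphi\nabla\omega)\in E^{-1}_3(y)$ in place of $\varphi$.
\end{proof}

Let $\omega_1,\omega_2$ be the first variations in the directions $\beta,w$:
\[
\cL\omega_1=\theta\beta,\quad\omega_1(0)=(1-\theta)\beta,\qquad\qquad\cL\omega_2=0,\quad\omega_2(0)=w.
\]
Let $\tilde e$ solve $\partial_t\tilde e=-\nabla v(t,y(t))^{\!\top}\tilde e$, where $\tilde e(t_1)=e$ if $t_1=T$ and $\tilde e(t_1)=-e$ if $t_1=0$. Define the adjoint state $\zeta$ by
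\begin{equation}\label{eq:zeta}
\cL^*\zeta=K^*(\tilde e\,\delta_{y(t)}),\qquad\zeta(T)=0.
\end{equation}
By Lemma~\ref{lem:weights}, $\zeta(t)$ is bounded in $E^{-1}_5(y(t))$.

\begin{lemma}[Representation of the second variation]\label{lem:rep}
We have $Q(\beta,w)=\cQ(\omega_1,\omega_2)$, where
\begin{equation}\label{eq:rep}
\cQ(f,g)=-\int_0^T\big\langle\nabla\nabla^\perp\zeta,\;Kf\otimes Kg+Kg\otimes Kf\big\rangle\,dt+\cQ_{\rm loc}(f,g).
\end{equation}
Here $\cQ_{\rm loc}$ is bilinear and $|\cQ_{\rm loc}(f,g)|\lesssim[f][g]$, with $[f]=\sup_t(|Kf|+|\nabla Kf|)(t,y(t))$. Moreover,
\begin{equation}\label{eq:bilinear}
|\cQ(f,g)|\lesssim\tn f\,\tn g.
\end{equation}
\end{lemma}

\begin{proof}
Denote variations by subscripts. With all fields evaluated at $y(t)$,
\[
\dot y_i=\nabla v\,y_i+v_i,\qquad
\dot y_{12}=\nabla v\,y_{12}+v_{12}+\nabla v_1\,y_2+\nabla v_2\,y_1+\nabla^2v[y_1,y_2],
\]
and these variations vanish at $t_0$. Variation of constants expresses $Q$ as the integral over $[0,T]$ of $\tilde e$ against the last four terms. The last three define $\cQ_{\rm loc}$. For the remaining term, note that $\omega_{12}(0)=0$ and
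\[
\cL\omega_{12}=-v_1\cdot\nabla\omega_2-v_2\cdot\nabla\omega_1=-\nabla^\perp\cdot\operatorname{div}(v_1\otimes v_2+v_2\otimes v_1).
\]
By \eqref{eq:zeta}, $\int\tilde e\cdot v_{12}(t,y(t))\,dt=\int\langle\cL\omega_{12},\zeta\rangle\,dt$. Two integrations by parts give \eqref{eq:rep}.

To prove \eqref{eq:bilinear}, fix $t$ and write $y=y(t)$. Let $F,F',V$ be components of $Kf$, $Kg$ and $\nabla\nabla^\perp\zeta$. By Lemma~\ref{lem:weights}(a), $V$ is bounded in $E^{-3}_5(y)$, and $F,F'$ are functionals on $E^{-3}_3(y)$ with norms $O(|f|_y)$ and $O(|g|_y)$. Testing against $\delta_y$ and $\nabla\delta_y$ bounds $\cQ_{\rm loc}$.

By the Hahn--Banach theorem, there are $F_\gamma$ with $\hn{F_\gamma}{3-|\gamma|}\lesssim|f|_y$ such that $\langle F,\varphi\rangle=\sum_{|\gamma|\le3}\langle F_\gamma,\rho^\gamma\varphi\rangle$ on $E^{-3}_3(y)$. Taking $\varphi=F'V$ gives
\[
\langle V,FF'\rangle=\sum_{|\gamma|\le3}\langle F',F_\gamma\,\rho^\gamma V\rangle .
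\]
It remains to bound $F_\gamma\rho^\gamma V$ in $E^{-3}_3(y)$. Let $i=|\gamma|$ and $j=|\gamma'|\le3$. Then $\rho^{\gamma+\gamma'}V$ is bounded in $H^{\min(i+j,5)-3}$, and we need
\[
H^{3-i}\cdot H^{\min(i+j,5)-3}\subset H^{j-3}.
\]
This follows from the Sobolev product law on $\T$: one has $H^{p_1}\cdot H^{p_2}\subset H^{-p_3}$ whenever $p_1+p_2+p_3>1$ and the three pairwise sums are nonnegative. Here the total is at least $2$, and the pairwise sums are nonnegative.
\end{proof}

We use this representation to extend $Q$ to complex functions of arbitrary mean. The singular values of a bilinear form are those of the associated operator.

\begin{proposition}[Upper bound on singular values]\label{prop:up}
If $\theta=0$, the singular values of $Q$ on $H^\sigma\times H^\sigma$ satisfy $s_j\lesssim j^{-\sigma-1}$.
\end{proposition}

\begin{proof}
By \eqref{eq:duhamel} and \eqref{eq:bilinear}, $|Q(\beta,w)|\lesssim|\beta|_{y(0)}|w|_{y(0)}$. Take a periodized, compactly supported orthonormal wavelet basis that characterizes $H^p$ for $-1\le p\le\sigma$ \cite{meyer}. Write $w=\sum_Mw_M$, where $M$ is dyadic and $w_M$ contains the wavelets of width comparable to $1/M$. Then $\hn{w_M}p\lesssim M^{p-\sigma}\hn w\sigma$ for $p=-1,2$.

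Given $N$, require all coefficients with $M\le N$ to vanish. For $N<M\le N^2$, require the same for the wavelets whose support meets the ball of radius $(N/M)^2$ about $y(0)$. The number of conditions is
\[
O\Big(N^2+\sum_{N<M\le N^2}(1+N^2/M)^2\Big)=O(N^2).
\]
On the resulting subspace, Lemma~\ref{lem:weights}(c) gives
\[
|w|_{y(0)}\lesssim\Big(\sum_{N<M\le N^2}(M/N)^8M^{-1-\sigma}+\sum_{M>N^2}M^{2-\sigma}\Big)\hn w\sigma\lesssim N^{-1-\sigma}\hn w\sigma .
\]
Restricting both arguments to this subspace changes the operator by one of rank $O(N^2)$ and leaves a form of norm $O(N^{-2\sigma-2})$. The claim follows.
\end{proof}

\begin{proposition}[Lower bound on singular values]\label{prop:low}
Let $\theta\in\{0,1\}$, $(t_0,t_1)=(T,0)$ and $e_0=(1,0)$. There are $\eta>0$ and a mean-zero trigonometric polynomial $u_*$ such that
\[
\cN=\{(\alpha,u):\hn\alpha8+\hn{u-\eta u_*}8\le\eta^2\}\subset\tfrac12W\times\tfrac12U
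\]
and the following holds for all large $N$, uniformly for $(\alpha,u)\in\cN$, $|x|\le\eta$ and $|e-e_0|\le\eta$. On real trigonometric polynomials with frequencies $N<|k|\le4N$, equipped with the $L^2$ norm, $Q$ has at least $cN^2$ singular values larger than $cN^{-2-\theta}$.
\end{proposition}

\begin{proof}
We denote the spatial variable by $z$.

\emph{Step 1: choice of the base flow.} For $\omega=0$, $x=0$ and $e=e_0$, the adjoint state is $\zeta_0=(T-t)h_0$, where $h_0=e_0\cdot\nabla^\perp\Delta^{-1}\delta_0$. The function $h_0$ is harmonic away from $0$ and unbounded near $0$. Its Hessian is therefore nonzero and traceless at some $z_0\ne0$, and there is a unit vector $n$ with $n^\perp\cdot\nabla^2h_0(z_0)n>0$. Choose $u_*$ with $n\cdot Ku_*(z_0)>0$.

Choose a ball $B$ about $z_0$, with $0\notin4B$, and a cone $\mathcal C$ about $n$. Take them so small that both strict inequalities hold uniformly on $2B$ for all directions in a slightly larger cone. Fix a smooth $\chi\ge0$, not identically zero, supported in $B$.

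As $\eta\to0$, \ref{E1} and \eqref{eq:euler} give $\hn\omega8=O(\eta)$ and $\hn{\omega-\eta u_*}7=O(\eta^2)$. Also $A_t-\mathrm{id}=O(\eta)$ in $C^1$, $y(t)=O(\eta)$ and $\tilde e+e_0=O(\eta)$. Equation \eqref{eq:zeta} then gives $\hn{\zeta-\zeta_0}{-2}=O(\eta)$. Since $\zeta$ is bounded in $H^4(3B)$, interpolation shows that $\nabla^2\zeta\to\nabla^2\zeta_0$ uniformly on $[0,T]\times2B$.

For $m\in\mathcal C$ put $\xi=\nabla(m\cdot A_t)$. On $2B$ we have $\xi^\perp\cdot\nabla^2\zeta\,\xi\ge(c(T-t)-o(1))|\xi|^2$ and $|\xi|=(1+O(\eta))|m|$. We can thus fix $\eta$ so that $X_t(B)\subset\frac32B$, $|y(t)|$ is less than half the distance from $0$ to $3B$, and
\begin{gather}
m\cdot v\ge c|m|\quad\text{and}\quad\xi\cdot v\ge c|m|\quad\text{on }[0,T]\times B,\label{eq:sweep}\\
\int_0^T\!\!\int|\xi|^{-4}(\xi^\perp\cdot\nabla^2\zeta\,\xi)\;(\varpi\circ A_t)\,dz\,dt\ge c|m|^{-2}\int\varpi\label{eq:positive}
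\end{gather}
for every $\varpi\ge0$ supported in $B$. From now on constants may depend on $\eta$.

\emph{Step 2: approximate variations.} Let $\mathcal I=\{m\in\mathbb Z^2\cap\mathcal C:2N\le|m|\le3N\}$, so that $|\mathcal I|\asymp N^2$. For unit vectors $b,b'\in\mathbb C^{\mathcal I}$ set
\[
\beta=\chi\sum_mb_me^{im\cdot z},\qquad w=\chi\sum_mb'_me^{-im\cdot z}.
\]
We use the following estimate. If $\hn{a(\cdot,m)}4\le1$ for each $m$, then
\begin{equation}\label{eq:symbol}
\Big\|\sum_{m\in\mathcal I}b_ma(z,m)e^{\pm im\cdot z}\Big\|_{H^{-p}}\lesssim N^{-p},\qquad p=0,1,2.
\end{equation}
To see this, expand $a$ in a Fourier series in $z$. The left side is at most
\[
CN^{-p}\sum_l(1+|l|)^p\Big(\sum_m|b_m|^2|\hat a(l,m)|^2\Big)^{1/2},
\]
and the Cauchy--Schwarz inequality in $l$ applies.

Set $g=w\circ A_t$. If $\theta=0$, set $f=\beta\circ A_t$ and $\psi=0$. If $\theta=1$, define
\[
a_1=\frac{\chi}{im\cdot v},\qquad a_2=-\frac{D_ta_1}{im\cdot v},\qquad
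\phi=\sum_mb_m(a_1+a_2)e^{im\cdot z},\qquad\psi=\sum_mb_m(D_ta_2)e^{im\cdot z},
\]
and set $f=\phi-\phi(0)\circ A_t$. By \eqref{eq:sweep} and the boundedness of $v$ in $C^2([0,T];H^7)$, the $H^4$ norms of $a_1$, $a_2$ and $D_ta_2$ are $O(N^{-1})$, $O(N^{-2})$ and $O(N^{-2})$.

In both cases $D_tf=\theta\beta+\psi$ and $f(0)=(1-\theta)\beta$. The functions $f,g,\psi$ are supported in $\frac32B$. By \eqref{eq:symbol},
\[
\hn f{-p}\lesssim N^{-p-\theta},\qquad\hn g{-p}\lesssim N^{-p}\quad(p=1,2),\qquad\hn\psi{-1}\lesssim N^{-2-\theta}.
\]
The differences $\omega_1-f$ and $\omega_2-g$ vanish at $t=0$ and satisfy
\[
\cL(\omega_1-f)=-\psi-Kf\cdot\nabla\omega,\qquad\cL(\omega_2-g)=-Kg\cdot\nabla\omega.
\]
Hence \eqref{eq:duhamel} and \eqref{eq:away} yield
\[
\tn f\lesssim N^{-1-\theta},\quad\tn g\lesssim N^{-1},\quad\tn{\omega_1-f}\lesssim N^{-2-\theta},\quad\tn{\omega_2-g}\lesssim N^{-2}.
\]
By \eqref{eq:bilinear},
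\begin{equation}\label{eq:opbound}
Q(\beta,w)=\cQ(f,g)+O(N^{-3-\theta}),\qquad|Q(\beta,w)|\lesssim N^{-2-\theta}.
\end{equation}
In particular, the matrix $\mathsf B_{mm'}=Q(\chi e^{im\cdot z},\chi e^{-im'\cdot z})$ has norm $O(N^{-2-\theta})$.

\emph{Step 3: diagonal entries.} Take $b=b'$ to be the $m$-th basis vector. The Biot--Savart kernel is smooth off the diagonal, so the $C^3$ norms of $Kf$ and $Kg$ outside $2B$ are bounded by $C\hn f{-2}$ and $C\hn g{-2}$. Up to an error $O(N^{-4-\theta})$, we may therefore drop $\cQ_{\rm loc}$ in \eqref{eq:rep} and insert a smooth cutoff that equals one on $2B$ and is supported in $3B$. On that set $\nabla^2\zeta$ is bounded.

For each phase $\Theta\in\{m\cdot z,\pm m\cdot A_t\}$,
\begin{equation}\label{eq:wave}
K(ae^{i\Theta})=-i\frac{\nabla^\perp\Theta}{|\nabla\Theta|^2}\,ae^{i\Theta}+O_{L^2}(N^{-2}\|a\|_{C^3}).
\end{equation}
Indeed, $\Delta(-|\nabla\Theta|^{-2}ae^{i\Theta})-ae^{i\Theta}$ is $e^{i\Theta}$ times an amplitude of size $O(N^{-1}\|a\|_{C^3})$ in $C^1$. One integration by parts bounds its $H^{-1}$ norm by $O(N^{-2}\|a\|_{C^3})$.

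The transported part of $f$ has phase $m\cdot A_t$ and leading amplitude $a\circ A_t$. Here $a=\chi$ if $\theta=0$, and $a=i\chi/(m\cdot v(0))$ if $\theta=1$. Its phase cancels that of $g$. By \eqref{eq:wave}, it contributes
\[
-2\int_0^T\!\!\int|\xi|^{-4}(\xi^\perp\cdot\nabla^2\zeta\,\xi)\,\big((a\chi)\circ A_t\big)\,dz\,dt+O(N^{-3-\theta}).
\]
By \eqref{eq:positive}, the main term is $-i^\theta$ times a real number that is at least $cN^{-2-\theta}$.

When $\theta=1$ there is also the contribution of $\phi$. Up to $O(N^{-4})$, it equals
\[
\int_0^T\!\!\int_BF(t,z)\,e^{im\cdot(z-A_t(z))}\,dz\,dt,\qquad\text{with}\quad\sup_t\big(\|F\|_{L^1}+\|\partial_tF\|_{L^1}\big)\lesssim N^{-3}.
\]
The bound on $\partial_tF$ uses that $\partial_t\zeta$ is bounded in $H^2(B)$, which follows from \eqref{eq:zeta}. The time derivative of the phase is $\xi\cdot v\ge cN$, and its second time derivative is $O(N)$. Integration by parts in $t$ shows that this contribution is $O(N^{-4})$. In both cases we conclude that
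\[
\operatorname{Re}(-i^{-\theta}\mathsf B_{mm})\ge cN^{-2-\theta}.
\]

\emph{Step 4: counting.} The sum of the singular values of $\mathsf B$ is at least $|\operatorname{tr}\mathsf B|\ge c|\mathcal I|N^{-2-\theta}$, and each of them is $O(N^{-2-\theta})$. So a fixed proportion of them exceed $cN^{-2-\theta}$.

The maps $b\mapsto\beta$ and $b'\mapsto w$ are bounded into $L^2$. As $\chi$ is smooth, projecting $\beta$ and $w$ onto $N<|k|\le4N$ changes them by less than any power of $N^{-1}$ in $H^2$. The form $Q$ is bounded for the $H^2$ norm, by Lemmas~\ref{lem:weights} and~\ref{lem:rep}. The conclusion thus passes to $Q$ on this annulus. Complexification does not change singular values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We isolate the high frequencies of the initial condition, whose coefficients are orthogonal, and apply Lemma~\ref{lem:gauss} to each transported mode.

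\begin{proof}
Take $\eta$ and $\cN$ from Proposition~\ref{prop:low}. Let $N$ be large and put $\lambda=N^{2\sigma+2+\theta}$. Let $\mathcal S$ consist of the $k\in\mathbb Z^2$ such that $\lambda\le|k|\le2\lambda$ and $k/|k|$ is within $\eta$ of $e_0$ or $-e_0$. Decompose the Gaussian inputs as
\[
\alpha=\alpha^\circ+\beta,\qquad u=u^\circ+w+h,
\]
where $\beta,w$ contain the frequencies $N<|k|\le4N$ and $h$ contains those in $\mathcal S$. The five parts are independent. For large $N$, $(\alpha,u)\in\cN$ implies $(\alpha^\circ,u^\circ)\in\cN$. The latter event therefore has probability at least $(\mu\otimes\mu)(\cN)>0$.

For a large constant $C_0$, each of the events
\[
\mathsf A=\{\hn\beta3\le C_0N^{4-\sigma}\},\quad\mathsf A'=\{\hn w3\le C_0N^{4-\sigma}\},\quad\mathsf H=\{\lt h\le C_0\lambda^{1-\sigma}\}
\]
has probability at least $9/10$. On these events the $H^8$ norms of $\beta,w,h$ are $O(N^{9-\sigma})$. Thus all the data used below lie in $W\times U$. Let $A$ be the inverse flow at time $T$ for the data $(\alpha^\circ+\beta,u^\circ+w)$. It does not depend on $h$.

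\emph{Step 1: one transported mode.} Fix $(\alpha^\circ,u^\circ)\in\cN$, $|x|\le\eta$ and $k\in\mathcal S$. Apply Lemma~\ref{lem:taylor} with $e=k/|k|$. On $\mathsf A\times\mathsf A'$, the function $e^{ik\cdot A(x)}$ is within
\[
C\lambda N^{5-3\sigma}=CN^{7+\theta-\sigma}=o(1)
\]
of $e^{i|k|Q(\beta,w)}$ times a unimodular function of $\beta$ and a unimodular function of $w$.

The coordinates of $\beta,w$ have standard deviations of order $N^{-\sigma}$. By Proposition~\ref{prop:low}, the matrix of $|k|Q$ in standard Gaussian coordinates has $cN^2$ singular values larger than $c\lambda N^{-2\sigma-2-\theta}=c$. Replacing $k$ by $-k$ only changes its sign. Lemma~\ref{lem:gauss}(a) bounds the norm of the corresponding integral operator by $e^{-c_1N^2}$. Unimodular factors and restriction to $\mathsf A\times\mathsf A'$ do not increase this norm. After the restriction, the squared Hilbert--Schmidt norm is at least $0.81$.

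Suppose that $r\le e^{c_1N^2}$, and let $\Pi$ be the orthogonal projection in $L^2(\mathsf A)$ onto the complement of any subspace of dimension at most $r$. Applying $\Pi$ removes at most $re^{-2c_1N^2}=o(1)$ from the squared Hilbert--Schmidt norm. Hence
\begin{equation}\label{eq:onemode}
\E_w\Big[1_{\mathsf A'}\big\|\Pi\,e^{ik\cdot A(x)}\big\|^2_{L^2(\mathsf A)}\Big]\ge\frac12 .
\end{equation}

\emph{Step 2: extraction of the transported modes.} Let $\omega$ and $\omega^\pm$ be the solutions with data $(\alpha,u^\circ+w)$ and $(\alpha,u^\circ+w\pm h)$. The difference $f=\omega^\pm-\omega$ satisfies
\[
D_tf=-Kf\cdot\nabla\omega^\pm,\qquad f(0)=\pm h.
\]
By \ref{E1} and \ref{E2}, the right side has $L^2$ norm $O(\hn h{-1})=O(\lambda^{-\sigma})$. Integrating along trajectories gives
\begin{equation}\label{eq:extract}
\tfrac12\big(\omega^+(T)-\omega^-(T)\big)=h\circ A+O_{L^2}(\lambda^{-\sigma}).
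\end{equation}

\emph{Step 3: conclusion.} Let $\Psi$ have the form \eqref{eq:rank} with $\cE(\Psi)<\infty$, and let
\[
\tilde\Psi=\tfrac12\big(\Psi[\alpha][u^\circ+w+h]-\Psi[\alpha][u^\circ+w-h]\big).
\]
The law of $h$ is symmetric, so \eqref{eq:extract} implies
\begin{equation}\label{eq:compare}
\Big(\E\big[1_{\cN}(\alpha^\circ,u^\circ)1_{\mathsf A}1_{\mathsf A'}1_{\mathsf H}\,\lt{h\circ A-\tilde\Psi}^2\big]\Big)^{1/2}\le\cE(\Psi)+C\lambda^{-\sigma}.
\end{equation}

Fix $(\alpha^\circ,u^\circ,x)$ as in Step 1, outside a null set. For almost every $(w,h)\in\mathsf A'\times\mathsf H$, the function $\beta\mapsto\tilde\Psi(x)$ lies in
\[
\operatorname{span}\{l_p(\alpha^\circ+\cdot\,,x):p\le r\}\cap L^2(\mathsf A).
\]
This space does not depend on $(w,h)$. Let $\Pi$ project onto its complement. The law of $h$ and the event $\mathsf H$ are translation invariant, so the variables $\hat h(k)1_{\mathsf H}$ are orthogonal. With \eqref{eq:onemode} we obtain
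\begin{align*}
\E_{w,h}\Big[1_{\mathsf A'}1_{\mathsf H}\big\|h(A(x))-\tilde\Psi(x)\big\|_{L^2(\mathsf A)}^2\Big]
&\ge\E_{w,h}\Big[1_{\mathsf A'}1_{\mathsf H}\Big\|\sum_{k\in\mathcal S}\hat h(k)\,\Pi\,e^{ik\cdot A(x)}\Big\|^2_{L^2(\mathsf A)}\Big]\\
&\ge\tfrac12\,\E\big[1_{\mathsf H}\lt h^2\big]\ge c\lambda^{2-2\sigma}.
\end{align*}
The last inequality uses $\E\lt h^2\asymp\lambda^{2-2\sigma}$, $\E\lt h^4\le3(\E\lt h^2)^2$ and the Cauchy--Schwarz inequality on the complement of $\mathsf H$.

Integrating over $\cN$ and $|x|\le\eta$ shows that the left side of \eqref{eq:compare} is at least $c\lambda^{1-\sigma}$. For large $N$ it follows that $\cE(\Psi)\ge c\lambda^{1-\sigma}=cN^{-2\kappa_\theta}$. Finally, take $N=\lceil C\sqrt{\log r}\,\rceil$ with $C$ sufficiently large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We tabulate a relatively small number of low modes. On each cell of the table, the phase of each Fourier mode is quadratic up to a small smooth remainder.

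\begin{proof}
Let $N$ be large and set
\[
\lambda=N^{2\sigma+2},\qquad N_0=N^{9/10},\qquad J=\lambda^{\sigma+2},\qquad\delta=\lambda^{-\sigma}.
\]
We construct an MNO with $e^{CN^2}$ parameters and error $O(\lambda^{1-\sigma})=O(N^{-2(\sigma^2-1)})$. Together with Theorem~\ref{thm:lower}, this proves all the assertions.

\emph{Step 1: truncation of the output.} Compare the solution with the one that starts from $P_\lambda(\alpha+u)$. For an integer $p\ge\sigma$, \ref{E1} and \ref{E2} give
\[
\lt{(1-P_\lambda)G_0[\alpha][u]}\lesssim\lt{(1-P_\lambda)(\alpha+u)}+\lambda^{-p}\hn{P_\lambda(\alpha+u)}p .
\]
The right side has root mean square $O(\lambda^{1-\sigma})$. By Parseval's identity, it suffices to approximate each Fourier coefficient with $|k|\le\lambda$ to accuracy $O(\delta)$ in $L^2(W\times U,\mu\otimes\mu)$. The coefficient with $k=0$ vanishes.

\emph{Step 2: discretization.} Round the real Fourier coordinates of $P_{N_0}\alpha$ toward zero to multiples of $J^{-2}$, obtaining $\bar\alpha$. Put $\beta=(P_J-P_{N_0})\alpha$. Define $\bar u$ and $w$ from $u$ in the same way. Both $\bar\alpha$ and $\bar\alpha+\beta$ remain in $W$, and likewise for $u$. By \ref{E2}, replacing $(\alpha,u)$ by $(\bar\alpha+\beta,\bar u+w)$ changes the output by $O(J^{-1})$.

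The pair $(\bar\alpha,\bar u)$ takes at most $e^{CN_0^2\log N}\le e^{CN^2}$ values. Each value corresponds to a product of a box in the low modes of $\alpha$ and a box in those of $u$. We call this product a cell. Under $\mu\otimes\mu$, the cell is independent of $(\beta,w)$.

Since the flow preserves area, the $k$-th Fourier coefficient of the new output is
\begin{equation}\label{eq:coef}
\int_{\T}(\bar\alpha+\beta+\bar u+w)(z)\,e^{-ik\cdot X_T(z)}\,dz.
\end{equation}
The integrand is $O(\lambda)$-Lipschitz. An average over $O(J^2)$ grid points thus approximates \eqref{eq:coef} within $O(\lambda/J)\le O(\delta)$. It remains to approximate the integrand for fixed $k$ and $z$.

Gaussian concentration gives $\hn\beta3\le\epsilon_0:=C_0N_0^{4-\sigma}$ outside an event of probability $e^{-cN_0^2}$, for a suitable $C_0$. Let $\vartheta(\beta)\in[0,1]$ be a piecewise linear function of $\hn\beta3^2$ that equals one for $\hn\beta3\le\epsilon_0$ and zero for $\hn\beta3\ge2\epsilon_0$. Multiplying the integrand by $\vartheta(\beta)\vartheta(w)$ costs $O(\delta)$ in $L^2$.

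\emph{Step 3: expansion on a cell.} Apply Lemma~\ref{lem:taylor} at $(\bar\alpha,\bar u)$, to the forward trajectory from $z$ with $e=k/|k|$. On the support of the cutoffs,
\[
k\cdot X_T(z)=k\cdot z+|k|\big(q_1(\beta)+q_2(w)+Q(\beta,w)\big)+\mathcal R,
\]
where
\[
|\mathcal R|\lesssim\lambda N_0^{5-3\sigma}=N^{6.5-0.7\sigma}\le N^{-1/2}.
\]
The set $W+U$ is convex and compact in $H^2$. By \ref{E3}, each derivative of $\Gamma$ with respect to $\omega(0)\in H^2$ is bounded on it, uniformly in $z$ and $e$. Since $\hn{\beta+w}2\lesssim N^{-1}$, a Taylor polynomial of fixed degree approximates $\mathcal R$ within $\delta$. Truncating the exponential series at a fixed degree then gives a polynomial $\pi(\beta,w)$ with
\[
|e^{-i\mathcal R}-\pi|\lesssim\delta.
\]
In particular, $\pi$ is bounded for data in $W\times U$ on the support of the cutoffs. Its degree depends only on $\sigma$. In Fourier coordinates it has at most $N^C$ monomials, with coefficients at most $N^C$. The same bounds hold for $q_1$ and $q_2$.

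By Proposition~\ref{prop:up}, the matrix of $|k|Q$ in standard Gaussian coordinates has singular values
\[
t_j\lesssim\lambda j^{-\sigma-1}=(N^2/j)^{\sigma+1}.
\]
Therefore $\sum_j\log(1+4t_j)\lesssim N^2$. Lemma~\ref{lem:gauss}(b) approximates $e^{-i|k|Q(\beta,w)}$ within $Ce^{-N^2}$ in mean square norm by a sum of $e^{CN^2}$ products of plane waves in $\beta$ and in $w$. All the other factors are bounded. As the cell is independent of $(\beta,w)$, the squared errors are averaged with the probabilities of the cells. The total error for this $k$ and $z$ is $O(\delta)$.

\emph{Step 4: realization by networks.} Expand all sums and take the real part. We obtain a map with error $O(\lambda^{1-\sigma})$ of the form
\[
\sum_{p\le e^{CN^2}}l_p(\alpha)\,b_p(u)\,\tau_p(x),
\]
where each $\tau_p$ is $\cos(k\cdot x)$ or $\sin(k\cdot x)$. Each $l_p$ and $b_p$ depends on at most $N^C$ Fourier coordinates, which are bounded on $U$. It is the product of the indicator of a box, the cutoff $\vartheta$, a monomial of bounded degree, and the sine or cosine of a real polynomial of degree at most two. All coefficients are at most $e^{CN^2}$.

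Fix a large constant $C'$. On intervals of length $e^{CN^2}$, squares, sines and cosines are approximated within $e^{-C'N^2}$ by piecewise linear functions with $e^{O(N^2)}$ pieces. These are ReLU networks of that size. Products reduce to squares by polarization. The indicator of a box is replaced by a ReLU ramp that differs from it on a set of $\mu$-measure at most $e^{-C'N^2}$. This is possible because each coordinate has a density bounded by $N^C$.

The resulting change in the whole sum has $L^2$ norm at most $e^{CN^2}e^{-C'N^2/2}$, with $C$ independent of $C'$. For large $C'$ this is smaller than $\delta$. We have obtained a network of the form \eqref{eq:mno}, with $H^{(p)}=1$ and $e^{O(N^2)}$ parameters.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:concat} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:concat}]
Let $M$ be a large integer, $\tau=TM^{-7}$, and $F(f)=P_M(\theta\alpha-Kf\cdot\nabla f)$. Consider the perturbed Galerkin scheme in the range of $P_M$ given by
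\[
f_0=P_M\omega(0),\qquad f_{j+1}=f_j+\tau F(f_j)+\varrho_j,\qquad\lt{\varrho_j}\le\tau^2 .
\]
By \ref{E1}, $f_j^*=P_M\omega(j\tau)$ satisfies the unperturbed recursion with an $L^2$ error $O(\tau M^{-7})$ per step. Put $d_j=f_j-f_j^*$. Then
\[
F(f_j)-F(f_j^*)=-P_M(Kf_j\cdot\nabla d_j+Kd_j\cdot\nabla f_j^*).
\]
Its inner product with $d_j$ is $O(\lt{d_j}^2)$, because $Kf_j$ is divergence free. Its norm is $O(M\lt{d_j})$ as long as $\lt{d_j}\le1/M$. Since $\tau M^2\lesssim1$, we get
\[
\lt{d_{j+1}}\le(1+C\tau)\lt{d_j}+C\tau M^{-7}.
\]
By induction, $\lt{d_j}\lesssim M^{-7}$ for all $j\le M^7$.

Each step uses $O(M^4)$ products of bounded Fourier coefficients. A ReLU network of size $O(\log M)$ computes such a product to any prescribed accuracy $M^{-C}$ \cite{yarotsky}. The whole scheme is thus realized by a branch network of size $O(M^{11}\log M)$, with weights $O(M)$.

For the trunk, approximate each of the $O(M^2)$ Fourier basis functions within $M^{-9}$ by a piecewise linear function of $k\cdot x$ with $O(M^6)$ pieces. The total error is $O(M^{-7})$. Take $M\asymp N_\#^{1/14}$.
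\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ns}]
Let $\omega^\nu$ be the viscous solution. The difference $f=\omega^\nu-\omega$ vanishes initially and satisfies
\[
\partial_tf+K\omega^\nu\cdot\nabla f+Kf\cdot\nabla\omega=\nu\Delta f+\nu\Delta\omega.
\]
The $L^2$ energy estimate and \ref{E1} give $\lt{f(T)}\le C\nu$ uniformly on $W\times U$. Hence $e_r(G^\nu_\theta)\ge c(\log r)^{-\kappa_\theta}-C\nu$ for $r\ge2$, which implies the first claim. The second follows from Theorem~\ref{thm:concat}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
For fixed training inputs, the estimators in (a) have separation rank at most $n$ and $nq$, respectively. Theorem~\ref{thm:lower} applies.

For (b), let $S=\lceil n^{1/4}\rceil$ and $M\asymp S^{1/14}$. Consider ReLU networks from the coefficients of $P_Mu$ to those of a trigonometric polynomial of degree $M$. Let their depth, width, number of nonzero parameters and parameter magnitudes be at most $S$. Project their outputs onto a fixed $L^2$ ball that contains all solutions. For large $n$ and every $\alpha$, the previous construction gives a member of this class with squared error $O(1/S)$, since $\alpha$ can be absorbed into the biases.

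Changing the parameters of such a network by at most $\epsilon$ changes its output by at most $S^{CS}\epsilon$. The class therefore has a uniform $1/n$-cover of cardinality $\exp(O(S^2\log n))$. The squared loss is bounded. Hoeffding's inequality and a union bound show that a least squares minimizer has expected squared error
\[
O\big(S^{-1}+S\sqrt{\log n/n}\,\big)=O\big(n^{-1/4}\sqrt{\log n}\,\big)=O(n^{-2/9}).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

Logarithmic scaling laws for separable networks occur for the Euler equations with Gaussian data and mean square error. For impulsive forcing the exponent is exactly $\sigma^2-1$, and it is determined by the singular values of the second variation of a particle trajectory. The obstruction comes from combining $\alpha$ and $u$ only through a final sum of products. It disappears when a deep network processes them together.

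These statements are asymptotic, and the constants are not explicit. They are consistent with the good performance of MNO on the one-dimensional linear and semilinear benchmarks of \cite{WSZS}. Three questions remain open. The first is the exact exponent for steady forcing, which lies between the bounds of Theorem~\ref{thm:lower} and Remark~\ref{rem:steady}. The second is the extension to rougher fields: we have not optimized the condition $\sigma\ge10$, and it excludes the spectra used in common benchmarks. The third concerns models that apply a further nonlinearity after the sum in \eqref{eq:rank}, to which our mean square lower bound does not apply.

\end{document}
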